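# A Short Proof of the Privacy Guarantee of the Byzantine-robust Shuffle Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shuffling amplifies local differential privacy, but only users who follow the protocol contribute to the effect. In the Byzantine-robust shuffle model (BRSM) of Wang, Ye, Hu, Huang and Meng, the shuffler makes up for the others by adding perturbed uniform messages. Their privacy theorem says that an explicit number of such messages restores the amplification bound of Feldman, McMillan and Talwar, and its proof rests on the clone analysis behind that bound. In this paper, we prove the theorem from first principles, with one symmetry identity and one exponential moment. The proof covers every purely locally private randomizer, keeps the same padding and parameter range, and gives a slightly smaller privacy loss. We also show that two other statements about BRSM, a refined bound for randomized response and a convergence claim for malicious bin detection, are false as stated, and we prove a replacement for each.

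## 1 INTRODUCTION

Under local differential privacy (LDP), every user randomizes a value before reporting it. The shuffle model [4–6] also hides who sent each report, so that each user is protected by the randomness of all the others. **Byzantine users** weaken this protection, because their reports need not be random at all.

Wang et al. [13] address the problem with BRSM. Suppose that $N$ users hold values in a domain of size $d$, the local budget is $\epsilon_l$, and at most a fraction $\alpha_{\mathrm u}$ of the users is Byzantine. Their privacy guarantee [13, Theorem 4] states that $N\alpha_{\mathrm u}d/(2e^{\epsilon_l}+d-2)$ padded messages restore the bound that Feldman et al. [7] prove for $N$ honest users. Every protocol in [13] derives its privacy from this statement, and we take it as the main theorem of that work.

The existing proof matches an expected number of "clones" and then appeals to the analysis in [7]. That analysis has three parts.

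- **Reduction:** A post-processing map simulates the shuffled messages from a pair of clone counts.
- **Concentration:** One tail bound controls the number of clones, and a second controls how they split between the two counts.
- **Further amplification:** A representation by binary randomized response [10] and advanced joint convexity [2] supply the factor $(e^{\epsilon_l}-1)/(e^{\epsilon_l}+1)$.

We remove the first and third parts, and replace the second by a single estimate. Two ingredients are borrowed: the mixture decomposition of Feldman et al. [7], which Wang et al. [13] extend to padded messages, and the symmetrization behind the privacy blanket of Balle et al. [3]. Our contribution is to carry out the symmetrization around the *midpoint* of the protected user's two output distributions, where the relevant likelihood ratio is bounded by exactly the required factor.

Our results are the following.

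- We prove [13, Theorem 4] at full strength, without using any earlier amplification result (Theorem 1). The entire proof is in Appendices A.1 and A.2.
- For generalized randomized response, the same lemma gives the refined bound of [13, Theorem 8] when $\ln(2/\delta)\le 2N/(e^{\epsilon_l}+d-1)$, and a corrected bound otherwise. The original bound can fail without this condition.
- We give a counterexample to the convergence claim [13, Theorem 6]. Under its hypotheses, with a positive threshold, a different one-pass rule labels every bin correctly.

Sections 2 and 3 fix the setting. Section 4 presents the privacy results, and Section 5 treats bin detection. Section 6 discusses earlier work, and Section 7 concludes.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

**Table 1: Notations**

| Symbols | Description |
|---|---|
| $N$ | number of users |
| $\alpha_{\mathrm u}$ | bound on the fraction of Byzantine users |
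| $m$ | number of messages added by the shuffler |
| $[d]$ | input domain $\{1,\dots,d\}$, with $d\ge2$ |
| $\mathcal R_x$ | output distribution of the randomizer on input $x$ |
| $\tau$ | $(e^{\epsilon_l}-1)/(e^{\epsilon_l}+1)$ |
| $L$ | $\ln(2/\delta)$ |

### 2.1 Differential Privacy (DP)

**Definition 1 (Differential Privacy).** *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if*
$$\Pr[\mathcal M(\mathbf X)\in A]\le e^\epsilon\Pr[\mathcal M(\mathbf X')\in A]+\delta$$
*for every event $A$ and all databases $\mathbf X,\mathbf X'$ that differ in one user's value.*

### 2.2 Local Differential Privacy (LDP)

**Definition 2 (Local Differential Privacy).** *For $\epsilon_l>0$, a randomizer $\mathcal R$ is $\epsilon_l$-LDP if $\mathcal R_x\le e^{\epsilon_l}\mathcal R_{x'}$ pointwise for all $x,x'\in[d]$.*

We identify distributions with their mass functions. For a general message space, read densities with respect to a common dominating measure.

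**Generalized randomized response (GRR)** reports its input with probability $p=e^{\epsilon_l}q$ and each other element of $[d]$ with probability $q=1/(e^{\epsilon_l}+d-1)$.

### 2.3 Problem Definition

In BRSM, each honest user applies $\mathcal R$ to its value. The shuffler applies $\mathcal R$ to $m$ uniform elements of $[d]$. All these random choices are independent. The shuffler then releases all user messages and padded messages in uniformly random order.

The claim of [13, Theorem 4] is as follows. If $\delta\in(0,1]$,
$$\epsilon_l\le\ln\frac{N}{16\ln(2/\delta)},\tag{1}$$
and $m=N\alpha_{\mathrm u}d/(2e^{\epsilon_l}+d-2)$, then the release is $(\epsilon,\delta)$-DP with
$$\epsilon\le\ln\left(1+\tau\left(\frac{8\sqrt{e^{\epsilon_l}\ln(4/\delta)}}{\sqrt N}+\frac{8e^{\epsilon_l}}{N}\right)\right).\tag{2}$$
A fractional $m$ is rounded up.

## 3 THREAT MODEL

At most $N\alpha_{\mathrm u}$ users are Byzantine. Their messages may have any joint distribution, provided that it is the same under the two neighboring databases and that the messages are independent of the coins of the honest users and the shuffler. This includes the attackers of [13], who agree on an output distribution in advance without knowing the honest data. The analyzer may know all Byzantine messages. As in [13], the shuffler follows the protocol and keeps its coins secret.

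## 4 PRIVACY DEFENSE: A DIRECT ANALYSIS

### 4.1 Design Rationale

Let $P$ and $Q$ be the two possible distributions of the protected user's message. Put
$$\omega=\frac{P+Q}{2},\qquad h=\frac{P-Q}{P+Q},\tag{3}$$
with $h=0$ where $\omega=0$. Then
$$P=(1+h)\omega,\qquad Q=(1-h)\omega,\qquad |h|\le1,\qquad \mathbb E_\omega h=0.$$

A message whose distribution is at least $w\omega$ can be regarded as a draw from $\omega$ with probability $w$. We call $w$ a *weight* of the message. The draws from $\omega$ are interchangeable, so the privacy loss is controlled by the average of $h$ over them. This average is small when the total weight is large. The following lemma, proved in Appendix A.1, makes this precise.

**Lemma 1 (Midpoint Lemma).** *Let $Y_1,\dots,Y_n$ be independent messages. Suppose that $Y_1$ has distribution $P$ or $Q$, and that in both cases $Y_i$ has distribution $\mu_i\ge w_i\omega$ for $i\ge2$, where $w_i\in[0,1]$. Set $w_1=1$. Let $\delta,\sigma\in(0,1]$ and $z\in(0,1/4]$ satisfy*
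$$\mathbb E_\omega h^2\le\sigma^2,\qquad z|h|\le\sigma,\qquad z^2\sum_{i=1}^n w_i\ge\ln(2/\delta).\tag{4}$$
*Then every event $A$ concerning the shuffled messages satisfies*
$$\Pr\nolimits_P[A]\le(1+8\sigma z)\Pr\nolimits_Q[A]+\delta.$$

### 4.2 General Randomizers

LDP gives $|h|\le\tau$, so we may take $\sigma=\tau$. It only remains to add up the weights, which we do in Appendix A.2.

**Theorem 1 (Privacy Guarantee).** *Let $\mathcal R$ be any $\epsilon_l$-LDP randomizer, let $\delta\in(0,1]$, and assume Eq.(1). Under the threat model of Section 3, if*
$$m\ge\frac{N\alpha_{\mathrm u}d}{2e^{\epsilon_l}+d-2},$$
*then the release of BRSM is $(\epsilon,\delta)$-DP with*
$$\epsilon=\ln\left(1+8\tau\sqrt{\frac{e^{\epsilon_l}\ln(2/\delta)}{N}}\right).\tag{5}$$

Eq.(5) has $\ln(2/\delta)$ in place of $\ln(4/\delta)$ and omits the term $8e^{\epsilon_l}/N$. It therefore implies Eq.(2) for all admissible parameters.

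### 4.3 Generalized Randomized Response

For GRR, $h$ vanishes outside two points, so a smaller $\sigma$ is available. Appendix A.3 derives the following bound.

**Theorem 2 (Privacy Guarantee for GRR).** *Let $\mathcal R$ be GRR, let $\delta\in(0,1]$, and assume Eq.(1). Under the threat model of Section 3, if $m\ge N\alpha_{\mathrm u}dq$, then the release of BRSM is $(\epsilon,\delta)$-DP with*
$$e^\epsilon=1+4(e^{\epsilon_l}-1)\max\left\{\sqrt{\frac{2qL}{N}},\ \frac LN\right\}.\tag{6}$$

Under the same assumptions, the appendix of [13] (Theorems 7 and 8, the former attributed to [7]) asserts
$$e^\epsilon\le1+4(e^{\epsilon_l}-1)\left(\sqrt{\frac{2q(d+1)\ln(4/\delta)}{dN}}+\frac{d+1}{dN}\right).\tag{7}$$
When $L\le2Nq$, the first entry attains the maximum in Eq.(6), and Eq.(7) follows. Some restriction is necessary, as we show in Appendix A.4.

**Proposition 1.** *Let $\alpha_{\mathrm u}=0$, $m=0$, $e^{\epsilon_l}=2$, $d=N^2$ and $\delta=N^{-7}$. For all large $N$, Eq.(1) holds, but shuffled GRR is not $(\epsilon,\delta)$-DP for any $\epsilon$ satisfying Eq.(7).*

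## 5 UTILITY DEFENSE: MALICIOUS BIN DETECTION

This section is independent of Section 4. It explains why the convergence claim [13, Theorem 6] cannot be proved as stated.

### 5.1 A Counterexample to Convergence

Let the true frequencies satisfy $|f_j-f_{j+1}|\le\xi$, and let the estimates be $\hat f_j=f_j+\chi_j$. There are $n_c$ malicious bins, on which $|\chi_j|\ge c$. The remaining bins are benign and have $|\chi_j|\le b$. With detection threshold $T$, the hypotheses of [13, Theorem 6] are
$$11b+d\xi\le c,\qquad n_c\le\left\lfloor\frac{d-1}{3}\right\rfloor,\qquad 2b+\frac{d\xi}{6}\le T\le\frac c6-\frac b2-\frac{d\xi}{18}.\tag{8}$$

We use the iteration in the form analyzed in [13, Appendix A.4]. Initially no bin is flagged, and each round has two steps.

- **Rebuilding:** For an unflagged bin, set $g_j=\hat f_j$. For a flagged bin, let $g_j$ be the mean of the estimates at the nearest unflagged bins on its left and right. If only one of these exists, use its estimate.
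- **Detection:** Flag exactly the bins whose residual $|\hat f_j-(g_{j-1}+g_j+g_{j+1})/3|$ is at least $T$, where $g_0=g_1$ and $g_{d+1}=g_d$.

The claim is that the flagged bins eventually coincide with the malicious ones. Appendix A.5 shows that the opposite can happen.

**Proposition 2.** *There is an instance satisfying Eq.(8), with all inequalities strict, on which no round labels all bins correctly. The iteration converges to a state in which every benign bin is flagged and no malicious bin is.*

### 5.2 A One-pass Rule

The hypotheses do suffice for a different procedure. Sort the estimates, and accept the bin $j_0$ in position $\lceil d/2\rceil$. Visit $j=j_0+1,\dots,d$ in order, accepting $j$ exactly when its estimate is within $3T$ of the estimate of the last accepted bin. Then start again from $j_0$ and do the same to the left. The following is proved in Appendix A.6.

**Proposition 3.** *If Eq.(8) holds and $T>0$, this rule accepts exactly the benign bins. Rebuilding the rejected bins then gives $|g_j-f_j|\le b+n_c\xi$ for every $j$.*

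## 6 RELATED WORK

The shuffle architecture originates with Bittau et al. [4], and its first amplification theorems are due to Cheu et al. [5] and Erlingsson et al. [6]. Balle et al. [3, Lemma 5.3] bounded the privacy loss through the positive part of a sum of independent variables. Step 1 of our proof is their symmetrization with a different reference distribution. They use the normalized pointwise minimum of all output distributions, and their general bound grows as $e^{\epsilon_l}$ for large $\epsilon_l$. Feldman et al. [7] obtained the optimal growth $e^{\epsilon_l/2}$, starting from the inequality $\mathcal R_v\ge e^{-\epsilon_l}\omega$ that we also use. Theirs is the simplest earlier proof of Eq.(2) for honest users that we know. It also covers adaptively chosen randomizers, which do not occur in BRSM and which we do not treat.

Later work has mostly sought tighter bounds or other privacy measures. Girgis et al. [9] used sums of likelihood ratios to bound Rényi divergence. Feldman et al. [8] improved the constants of [7], for a restricted class of randomizers according to their errata. Su et al. [11] placed clones and blankets in one framework and showed that the blanket is the optimal decomposition within it. Takagi and Liew [12] also related the two methods, and described the blanket bound asymptotically through a variance parameter. The link between clones and blankets is thus known. What we add is a short derivation of the closed-form bound, with explicit constants and unequal weights.

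On the robustness side, Balcer et al. [1] studied shuffle privacy when only some users are honest, and T. Wang et al. [14] let shufflers inject fake reports against collusion. BRSM, its padding formulas, and the weight of a padded message used in Appendix A.2 come from [13].

## 7 CONCLUSION

The privacy guarantee of BRSM follows from one symmetry identity and one exponential moment, both taken at the midpoint of the protected user's two output distributions. Honest users, padding and attackers enter only through their total weight. The same argument gives a bound for GRR at every domain size. The convergence claim for bin detection is false as stated, but its hypotheses, with a positive threshold, suffice for a one-pass rule.

## REFERENCES

[1] Victor Balcer, Albert Cheu, Matthew Joseph, and Jieming Mao. 2021. Connecting Robust Shuffle Privacy and Pan-Privacy. In *SODA*. 2384–2403.

[2] Borja Balle, Gilles Barthe, and Marco Gaboardi. 2018. Privacy Amplification by Subsampling: Tight Analyses via Couplings and Divergences. In *NeurIPS*.

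[3] Borja Balle, James Bell, Adrià Gascón, and Kobbi Nissim. 2019. The Privacy Blanket of the Shuffle Model. In *CRYPTO*. 638–667. arXiv:1903.02837.

[4] Andrea Bittau et al. 2017. Prochlo: Strong Privacy for Analytics in the Crowd. In *SOSP*. 441–459.

[5] Albert Cheu, Adam Smith, Jonathan Ullman, David Zeber, and Maxim Zhilyaev. 2019. Distributed Differential Privacy via Shuffling. In *EUROCRYPT*. 375–403.

[6] Úlfar Erlingsson, Vitaly Feldman, Ilya Mironov, Ananth Raghunathan, Kunal Talwar, and Abhradeep Thakurta. 2019. Amplification by Shuffling: From Local to Central Differential Privacy via Anonymity. In *SODA*. 2468–2479.

[7] Vitaly Feldman, Audra McMillan, and Kunal Talwar. 2021. Hiding Among the Clones: A Simple and Nearly Optimal Analysis of Privacy Amplification by Shuffling. In *FOCS*. 954–964. arXiv:2012.12803.

[8] Vitaly Feldman, Audra McMillan, and Kunal Talwar. 2023. Stronger Privacy Amplification by Shuffling for Rényi and Approximate Differential Privacy. In *SODA*. Version with errata: arXiv:2208.04591.

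[9] Antonious M. Girgis, Deepesh Data, Suhas Diggavi, Ananda Theertha Suresh, and Peter Kairouz. 2021. On the Rényi Differential Privacy of the Shuffle Model. In *CCS*. arXiv:2105.05180.

[10] Peter Kairouz, Sewoong Oh, and Pramod Viswanath. 2015. The Composition Theorem for Differential Privacy. In *ICML*.

[11] Pengcheng Su, Haibo Cheng, and Ping Wang. 2025. Decomposition-Based Optimal Bounds for Privacy Amplification via Shuffling. arXiv:2504.07414.

[12] Shun Takagi and Seng Pei Liew. 2026. Analysis of Shuffling Beyond Pure Local Differential Privacy. arXiv:2601.19154.

[13] Leixia Wang, Qingqing Ye, Haibo Hu, Kai Huang, and Xiaofeng Meng. 2023. Byzantine-robust Histogram Estimation in the Shuffle Model. Manuscript, full version.

[14] Tianhao Wang et al. 2020. Improving Utility and Security of the Shuffler-based Differential Privacy. *Proc. VLDB Endow.* 13, 13, 3545–3558.

## A APPENDIX

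### A.1 Proof of Lemma 1

*Proof.* Put $s=2\sigma z\le1/2$ and $\rho=(1+s)/(1-s)$. Since $\rho\le1+4s=1+8\sigma z$, it suffices to show that $\Pr_P[A]-\rho\Pr_Q[A]\le\delta$. By Eq.(3),
$$P-\rho Q=2\,\frac{h-s}{1-s}\,\omega.\tag{9}$$

Form a random set $S$ by including each index $i$ independently with probability $w_i$. Draw $Y_i$ from $\omega$ if $i\in S$, and from $(\mu_i-w_i\omega)/(1-w_i)$ otherwise, independently over $i$. Thus $1\in S$, $Y_1\sim\omega$, and $Y_i\sim\mu_i$ for $i\ge2$. Probabilities and expectations without a subscript refer to this experiment. Let $\bar h=|S|^{-1}\sum_{i\in S}h(Y_i)$.

**Step 1: Symmetry.** Let $\psi=\psi(Y_1,\dots,Y_n)\in[0,1]$ be the probability that a random ordering of the given messages lies in $A$. Given $S$, swapping $Y_1$ with $Y_i$ for any $i\in S$ changes neither $\psi$ nor the joint distribution. Hence $\mathbb E[\psi h(Y_1)]=\mathbb E[\psi\bar h]$. By Eq.(9) and $\bar h\le1$,
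$$\Pr\nolimits_P[A]-\rho\Pr\nolimits_Q[A]
=2\,\mathbb E\left[\psi\,\frac{h(Y_1)-s}{1-s}\right]
=2\,\mathbb E\left[\psi\,\frac{\bar h-s}{1-s}\right]
\le2\Pr[\bar h>s].\tag{10}$$

**Step 2: Exponential moment.** Let $V=(z/\sigma)(h-s)=(z/\sigma)h-2z^2$. By Eq.(4), $\mathbb E_\omega h=0$ and $z\le1/4$,
$$V\le1,\qquad\mathbb E_\omega V=-2z^2,\qquad\mathbb E_\omega V^2\le z^2+4z^4\le\tfrac54z^2.$$
We have $e^v\le1+v+\frac45v^2$ for $v\le1$, because $e^v-1-v$ is at most $v^2/2$ for $v\le0$ and at most $(e-2)v^2$ for $0\le v\le1$. Therefore $\mathbb E_\omega e^V\le1-z^2$. Markov's inequality and independence give
$$\Pr[\bar h>s]\le\mathbb E\prod_{i\in S}e^{V(Y_i)}
=\prod_{i=1}^n\left(1-w_i+w_i\,\mathbb E_\omega e^V\right)
\le\exp\left(-z^2\sum_{i=1}^nw_i\right)\le\frac\delta2.$$
Together with Eq.(10), this proves the lemma. □

### A.2 Proof of Theorem 1

*Proof.* Condition on the Byzantine messages and give them weight $0$. Their distribution is the same under both databases, so the conditional privacy inequality can be averaged over them. If the changed value belongs to a Byzantine user, the two releases have the same distribution. Otherwise, an honest user's value changes from $x$ to $x'\ne x$. Take $P=\mathcal R_x$ and $Q=\mathcal R_{x'}$.

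LDP gives $|h|\le\tau$. For every $v$, it also gives $\mathcal R_v\ge e^{-\epsilon_l}P$ and $\mathcal R_v\ge e^{-\epsilon_l}Q$, hence $\mathcal R_v\ge e^{-\epsilon_l}\omega$. So the honest messages, including the protected one, have total weight at least $N(1-\alpha_{\mathrm u})e^{-\epsilon_l}$.

Since $\mathcal R_x+\mathcal R_{x'}=2\omega$, the distribution of a padded message satisfies
$$\frac1d\sum_{v\in[d]}\mathcal R_v\ge\frac{2+(d-2)e^{-\epsilon_l}}{d}\,\omega.$$
By the assumption on $m$, the padded messages have total weight at least $N\alpha_{\mathrm u}e^{-\epsilon_l}$.

Thus $\sum_iw_i\ge Ne^{-\epsilon_l}$. Take $\sigma=\tau$ and $z=\sqrt{e^{\epsilon_l}L/N}$, which is at most $1/4$ by Eq.(1). Then Eq.(4) holds, and Lemma 1 gives Eq.(5). □

### A.3 Proof of Theorem 2

*Proof.* Condition on the Byzantine messages and choose $P,Q$ as in Appendix A.2. For GRR, $\omega\le(p+q)/2$ everywhere. An honest message gives each output probability at least $q$, and a padded message is uniform. We may therefore use the weights $2q/(p+q)$ and $2/(d(p+q))$, respectively. Since $m\ge N\alpha_{\mathrm u}dq$,
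$$\sum_iw_i\ge\frac{2Nq}{p+q}=\frac{2N}{e^{\epsilon_l}+1}.$$
Moreover, $|h|=\tau$ at $x$ and $x'$, and $h=0$ elsewhere, so $\mathbb E_\omega h^2=(p+q)\tau^2$. Lemma 1 applies with
$$z=\sqrt{\frac{(e^{\epsilon_l}+1)L}{2N}}\le\frac14,\qquad\sigma=\tau\max\{\sqrt{p+q},\,z\}\le1.$$
Substituting $p+q=(e^{\epsilon_l}+1)q$ into $1+8\sigma z$ gives Eq.(6). □

### A.4 Proof of Proposition 1

*Proof.* Eq.(1) holds for large $N$ because $L=O(\ln N)$. Let the protected user hold $1$ or $2$, and let all other users hold $3$. Let $A$ be the event that exactly five messages equal $1$. Here $q=1/(N^2+1)$ and $p=2q$. On input $2$, the probability of $A$ is
$$\binom N5q^5(1-q)^{N-5}=\frac{1+o(1)}{120N^5}.$$
On input $1$, this probability is multiplied by
$$\frac5N\cdot\frac pq+\left(1-\frac5N\right)\frac{1-p}{1-q}=1+\frac{5+o(1)}N.$$
Eq.(7) requires $e^\epsilon\le1+(4+o(1))/N$. The probability on input $1$ then exceeds $e^\epsilon$ times the probability on input $2$ by at least $(1+o(1))/(120N^6)$. This is larger than $\delta=N^{-7}$ for large $N$. □

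### A.5 Proof of Proposition 2

*Proof.* Take $d=100$, $f_j=0.01$ for all $j$, $\xi=0$, $T=0.01$, and
$$(\hat f_1,\dots,\hat f_d)=0.0078\,(1,\dots,1)+T\,(8,7,7,0,\dots,0).$$
This is the expected estimate when 22% of the users are Byzantine and run $\mathcal R$ on the values $1,2,3$ in the ratio $8:7:7$. Bins $1,2,3$ are malicious, with $b=0.22T$ and $c=6.78T$. Eq.(8) holds strictly, since
$$2.42T<6.78T,\qquad3<33,\qquad0.44T<T<1.02T.$$

Adding a constant to all estimates does not affect the labels, nor does rescaling the estimates and $T$ together. We may therefore use the estimates $(8,7,7,0,\dots,0)$ and $T=1$.

- In the first round, the residuals are $(\frac13,\frac13,\frac73,\frac73,0,\dots,0)$, so $\{3,4\}$ is flagged.
- Suppose that $\{3,\dots,k\}$ is flagged, where $4\le k<d$. These bins are rebuilt to $7/2$. The residuals are $1/3$ at bin $1$, $5/6$ at bin $2$, at least $7/3$ at bins $3,\dots,k$, $7/6$ at bin $k+1$, and $0$ afterwards. The next flagged set is $\{3,\dots,k+1\}$.
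- If $\{3,\dots,d\}$ or $\{4,\dots,d\}$ is flagged, then $g=(8,7,\dots,7)$ and the residuals are $(\frac13,\frac13,0,7,\dots,7)$. The next flagged set is $\{4,\dots,d\}$.

The iteration thus reaches the fixed point $\{4,\dots,d\}$, which is the set of benign bins. The malicious bins $1$ and $2$ are never flagged. □

### A.6 Proof of Proposition 3

*Proof.* Eq.(8) gives $c\ge11b+d\xi$ and $c\ge6T>0$, so $c>b+(d-1)\xi$. Every malicious estimate therefore lies strictly above all benign estimates or strictly below all of them. More than half of the bins are benign, so $j_0$ is benign.

Suppose that all decisions before bin $j$ are correct, and let $i$ be the last accepted bin in the current direction. Then $i$ is benign and all bins strictly between $i$ and $j$ are malicious. Hence $|i-j|\le n_c+1\le\lfloor(d+2)/3\rfloor\le d/2$. If $j$ is benign, Eq.(8) gives
$$|\hat f_j-\hat f_i|\le2b+d\xi/2\le3T.$$
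If $j$ is malicious, it gives
$$|\hat f_j-\hat f_i|\ge c-b-d\xi/2\ge6T+2b-d\xi/6\ge5T>3T.$$
By induction, every decision is correct.

Finally, each $g_j$ is an average of estimates at benign bins within distance $n_c$ of $j$. Each of these estimates is within $b+n_c\xi$ of $f_j$. □
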